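\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\RC}{\mathcal{M}_{\mathsf{RC}}}
\newcommand{\OGD}{\mathcal{M}_{\mathsf{AQA}\text{-}\mathsf{OGD}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\sign}{\mathsf{sign}}

\title{Efficient Adaptive Data Analysis over Dense Distributions\\ via a One-Round Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

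\begin{document}
\maketitle

\begin{abstract}
An analyst who chooses each query after seeing earlier answers can overfit the sample from which those answers were computed. Huh recently showed that a polynomial-time mechanism can prevent this for $T$ queries with only $\bigO(\log T)$ samples, provided that the data distribution is dense in a known prior. We give a simpler proof of this theorem, under its most general hypothesis and with a slightly smaller sample bound. Our mechanism predicts each answer and adds a rounded correction. With high probability, the first correction takes one of two values determined without the sample, and any nonzero value among them improves the predictor by a fixed amount. The failure probability therefore satisfies Pascal's recurrence up to a small additive term, and solving the recurrence proves the theorem. The proof needs no update cap, transcript reconstruction, or regret bound, and its only external ingredient is Hoeffding's inequality. The same argument applies to Huh's original mechanism.
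\end{abstract}

\section{Introduction}
Datasets are routinely reused, and the questions asked of them depend on what was learned before. A query then depends on the sample, so its empirical mean may be far from its population mean. Adaptive data analysis (ADA)~\cite{DFH15a,HU14} asks how many samples a mechanism needs in order to answer $T$ such queries accurately. For arbitrary distributions, efficient mechanisms need about $\sqrt T$ samples at constant accuracy if one-way functions exist~\cite{SU15}, and this rate is attained up to logarithmic factors~\cite{BNS16}.

Huh~\cite{Huh26} showed that $\bigO(\log T)$ samples suffice for an efficient mechanism when the distribution is dense in an efficiently samplable prior. That mechanism maintains a predictor and updates it after each bad prediction. Its analysis has to resolve a circularity: the sample stays representative because updates are rare, and updates are rare because the sample stays representative. The proof imposes a cap on the number of updates, establishes concentration over all transcripts that respect the cap, and then uses a regret bound to show that the cap is not reached. This suggests a question: \emph{Can the theorem be proved by examining just one round?}

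We show that it can. The first query is not adaptive, and what follows it is a smaller instance of the same problem.

\subsection{Main Results}
\paragraph{Efficient ADA Mechanism for Dense Distributions.}
Let $\I$ be a finite domain, let $g:\{0,1\}^n\to\I$ be computable in $\poly(n)$ time, and let the prior $\D_g$ be the law of $g$ on a uniform input. A distribution $\D$ is \emph{$\lambda$-dense} if $\D(i)\le\D_g(i)/\lambda$ for every $i\in\I$.

\begin{theorem}[Summary of Theorem~\ref{thm:time} and Corollary~\ref{cor:dense}]\label{thm:intro}
There is a mechanism that, for every $\lambda$-dense $\D$, answers $T$ adaptive queries $q_t:\I\to[-1,1]$ to within $\eps$ of their means under $\D$, with probability at least $1-\delta$, from
\[
M\in\bigO\big(\lambda^{-1}\eps^{-4}\log(T+1)+\eps^{-2}\log(1/\delta)\big)
\]
i.i.d.\ samples. If each query is computable in $\poly(n)$ time, the mechanism runs in time $\poly(n,\eps^{-1},\lambda^{-1},T,\log(1/\delta))$.
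\end{theorem}

As in~\cite{Huh26}, it is enough that $\D$ agree within $\eps/16$, on the analyst's queries, with a surrogate whose likelihood ratio has second moment at most $\rho^2$ under the prior. Then $\rho^2$ replaces $\lambda^{-1}$ (Theorem~\ref{thm:main}). This is the main theorem of~\cite{Huh26} with three small gains: $\log(T+1)$ replaces $\log(T/\eps)$, queries need not be Boolean, and the mechanism does not need to know $\lambda$, $\rho$, $\delta$, or $T$.

\paragraph{The Original Mechanism.}
The sample bound in~\cite{Huh26} is also stated for a particular mechanism, $\OGD$. Our argument proves that statement too, without changing the mechanism (Theorem~\ref{thm:original}).

\subsection{Technical Overview}
The mechanism keeps a guess $h$ for the likelihood ratio $w$. It uses $h$ to predict the answer to a query $q$, and rounds the gap between the empirical mean and this prediction toward zero, to a multiple $c$ of $\eps/2$. It adds $c$ to the prediction and $cq$ to $h$.

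Measure $\E_{\D_g}[(w-h)^2]$ in units of $\eps^2/16$. Let $F(t,k)$ be the worst failure probability when $t$ rounds remain and this quantity is less than $k$ units. The empirical mean of the first query almost certainly lies in a short interval, on which $c$ takes at most two values. Expanding a square shows that a nonzero value uses up one unit. Hence
\[
F(t,k)\le\beta+F(t-1,k)+F(t-1,k-1),\qquad \beta=4e^{-M\eps^2/512},
\]
and so $F(T,k)\le\beta(T+1)^k$.

The recurrence does the work of both halves of the proof in~\cite{Huh26}. We apply concentration only to a first query, so the cap, the replay algorithm, and the uniform concentration lemma are not needed. We measure progress only across one step, so the convex losses, the verification of their subgradients, and the regret lemma are not needed either.

\subsection{Related Work}
The closest work is~\cite{Huh26}. The theorem and its hypotheses come from that paper, as does the idea of storing the predictor as a combination of past queries and evaluating it on fresh draws from the prior. Answering from a rarely updated predictor goes back to the median mechanism~\cite{RR10} and Private Multiplicative Weights~\cite{HR10}. Noise-free mechanisms with rare updates were analyzed by description length in~\cite{DFH15b,BH15}. Our recurrence, when unrolled, is a union bound over a tree of executions, and so belongs to the same family of arguments.

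The two facts behind the recurrence are also known. The decrease of a squared distance under additive updates is the energy argument of~\cite{FK99,TTV09}, which was applied to query release in~\cite{GRU12}. Feldman~\cite[Theorem~3.4]{Fel12} uses it in distribution-specific statistical query learning, with the measured residual as the step size, as in Kaczmarz's method. Hoza and Klivans~\cite{HK18} use the fact that a rounded accurate estimate has only two likely values to reuse randomness for $T$ adaptive estimates, at the cost of a factor $2^{\bigO(T)}$ in the failure probability. Pascal's recurrence plays a similar role in the Sauer--Shelah lemma~\cite{Sau72}. Our contribution is to obtain both facts from one rounding step and to combine them in a single induction.

\subsection{Organization}
We fix the model in \S\ref{sec:prelim}, and state the mechanism and its guarantees in \S\ref{sec:mech}. The complete proof of the sample bound is in \S\ref{sec:analysis}, and \S\ref{sec:discussion} discusses its scope. Appendix~\ref{app:original}, on which nothing else depends, treats $\OGD$.

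\section{Preliminaries}\label{sec:prelim}
This section recalls the model of~\cite{Huh26}, extended to real-valued queries.

\paragraph{Notation.}
Throughout, $T\ge1$, $0<\eps,\delta\le1/2$, $0<\lambda\le1$, and $\rho\ge1$. The mean of $q$ under $\D$ is $q(\D)$, and its average over a sample $S\in\I^M$ is $q(S)$. For real functions on $\I$, put $\ip{f,f'}=\E_{\D_g}[ff']$ and $\|f\|^2=\ip{f,f}$. Let $\clip(x)$ be the point of $[-1,1]$ nearest to $x$, and let $R(x)$ be $x$ rounded \emph{toward zero} to a multiple of $\eps/2$. Thus $R(x)$ lies between $0$ and $x$, and $|x-R(x)|<\eps/2$.

\paragraph{Hoeffding's Inequality~\cite{Hoe63}.}
The average of $m$ i.i.d.\ variables in $[-B,B]$ differs from its mean by more than $\tau$ with probability at most $2\exp(-m\tau^2/(2B^2))$.

\subsection{Problem Setting: Adaptive Data Analysis}
An analyst $\A$ picks a distribution $\D$ on $\I$. The mechanism receives $S\sim\D^M$, which $\A$ does not see. In round $t=1,\dots,T$, the analyst picks a query $q_t:\I\to[-1,1]$ based on the history and receives an answer $a_t\in[-1,1]$. The game \emph{fails} if $|a_t-q_t(\D)|>\eps$ for some $t$. The mechanism is \emph{$(\eps,\delta)$-accurate} against $\A$ if failure has probability at most $\delta$, over $S$ and the coins of both players.

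\paragraph{The Surrogate Condition.}
Let $\Q^\A$ contain every query that $\A$ can ask, over all histories and coins. We say that $\A$ satisfies the \emph{$\rho$-surrogate condition} if, almost surely over its choice of $\D$, there is a distribution $\D'=w\D_g$ with
\begin{equation}\label{eq:surrogate}
\|w\|^2\le\rho^2\qquad\text{and}\qquad |q(\D)-\ip{w,q}|\le\eps/16\quad\text{for all }q\in\Q^\A.
\end{equation}
Since $\ip{w,q}=q(\D')$, this is the bounded-$L_2$ hypothesis of~\cite{Huh26}, the most general one in that paper. It does not require $\D$ to have a density with respect to $\D_g$.

\section{ADA Mechanism via Rounded Corrections}\label{sec:mech}
In this section, we describe the mechanism $\RC$ (Alg.~\ref{alg:rc}) and state its guarantees.

\begin{algorithm}[ht]
\caption{$\RC$: Answering Queries via Rounded Corrections}\label{alg:rc}
\DontPrintSemicolon
\KwIn{Sample $S\in\I^M$, generator $g$, accuracy $\eps$.}
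$h\gets$ the constant function $1$;\quad $B\gets1$\;
\For{\textup{each query $q$}}{
  $u\gets$ the average of $hq$ over $\lceil B^2M\rceil$ fresh draws from $\D_g$\;
  $p\gets\clip(u)$;\quad $c\gets R(q(S)-p)$\;
  Answer $p+c$.\;
  $h\gets h+cq$;\quad $B\gets B+|c|$\;
}
\end{algorithm}

\paragraph{Overview of $\RC$.}
A \emph{state} is a pair $(h,B)$ with $B\ge1$ and $|h|\le B$ pointwise; the update preserves these conditions. The number $u$ estimates $\ip{h,q}$, and $B$ only sets how many draws this takes. The answer $p+c$ lies between $p$ and $q(S)$, so it belongs to $[-1,1]$, and it is always within $\eps/2$ of $q(S)$.

\paragraph{Accuracy and Efficiency of $\RC$.}
The running time can be read off the algorithm.

\begin{theorem}[Computational Efficiency]\label{thm:time}
If the queries are computable in $\poly(n)$ time, every $T$-round execution of $\RC$ takes time $\poly(n,\eps^{-1},M,T)$.
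\end{theorem}
\begin{proof}
Store $h$ as the list of past queries and their coefficients, which are multiples of $\eps/2$ in $[-2,2]$. Each round starts with $B\le2T$, so it makes at most $4T^2M$ draws. Each draw requires one evaluation of $g$ and at most $T$ query evaluations. Computing $q(S)$ requires $M$ more.
\end{proof}

The next theorem is our main statement. We prove it in \S\ref{sec:analysis}.

\begin{theorem}[Sample Efficiency]\label{thm:main}
If $\A$ satisfies the $\rho$-surrogate condition, then $\RC$ is $(\eps,\delta)$-accurate against $\A$ whenever
\[
M\ge\frac{512}{\eps^2}\left(\left\lceil\frac{16\rho^2}{\eps^2}\right\rceil\ln(T+1)+\ln\frac4\delta\right).
\]
In particular, $\bigO(\rho^2\eps^{-4}\log(T+1)+\eps^{-2}\log(1/\delta))$ samples suffice.
\end{theorem}

\begin{corollary}[Dense and Pseudodense Distributions]\label{cor:dense}
Suppose that $\D$ is $\lambda$-dense, or agrees with a $\lambda$-dense distribution to within $\eps/16$ on every query in $\Q^\A$. Then the conclusion of Theorem~\ref{thm:main} holds with $\rho^2=1/\lambda$.
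\end{corollary}
Indeed, $0\le w\le1/\lambda$ and $\E_{\D_g}[w]=1$ give $\|w\|^2\le1/\lambda$. Together with Theorem~\ref{thm:time}, this yields Theorem~\ref{thm:intro}.

\paragraph{Distribution-Specific Statistical Queries.}
As observed in~\cite{Huh26}, the law of $(X,f(X))$ for a Boolean $f$ is $1/2$-dense in the law of $X$ paired with an independent uniform label. So when $X$ has a known efficient sampler, $\RC$ answers $T$ adaptive statistical queries from $\bigO(\eps^{-4}\log(T+1)+\eps^{-2}\log(1/\delta))$ labeled examples. Since $\RC$ accepts real-valued queries, the reduction to Boolean queries used in~\cite{Huh26} can be omitted.

\section{Sample Complexity Analysis}\label{sec:analysis}
In this section, we prove Theorem~\ref{thm:main}. Condition on the analyst's coins. This fixes $\D$, and we fix a function $w$ as in~\eqref{eq:surrogate}. Call an analyst \emph{admissible} if it is deterministic and, on every history, its query satisfies $|q(\D)-\ip{w,q}|\le\eps/16$.

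For integers $t,k\ge0$, let $F(t,k)$ be the supremum of the failure probability of a $t$-round game with $\RC$, over all admissible analysts and all starting states $(h,B)$ with
\[
\|w-h\|^2<k\eps^2/16.
\]
Here the analyst and the state are fixed before $S\sim\D^M$ is drawn. We have $F(0,k)=0$, and we set $F(t,0)=0$ because no state qualifies. Clearly $F$ is nondecreasing in $k$. We will show that, for $t,k\ge1$,
\begin{equation}\label{eq:rec}
F(t,k)\le\beta+F(t-1,k)+F(t-1,k-1),\qquad\text{where }\beta=4e^{-M\eps^2/512}.
\end{equation}

Take an analyst and a state as in the definition of $F(t,k)$. The first query $q$ is a fixed function. Let $J=\{v\in[-1,1]:|v-q(\D)|\le\eps/16\}$. By two applications of Hoeffding's inequality, except with probability $\beta$,
\begin{equation}\label{eq:good}
q(S)\in J\qquad\text{and}\qquad|u-\ip{h,q}|\le\eps/16.
\end{equation}
In that case the first answer has error at most $\eps/2+\eps/16<\eps$, and the first correction belongs to
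\[
C_u=\{R(v-p):v\in J\},\qquad p=\clip(u).
\]
This set has at most two elements, since $J$ is an interval of length at most $\eps/8$ and the jumps of $R$ are at least $\eps/2$ apart. For the next two steps, fix a value of $u$ that satisfies the second condition in~\eqref{eq:good}.

\paragraph{Step 1. A nonzero correction moves $h$ toward $w$.}
Let $c=R(v-p)\ne0$ with $v\in J$. Then $c$ lies between $0$ and $v-p$. Because $v\in[-1,1]$, the number $v-p$ in turn lies between $0$ and $v-u$. Hence $c(v-u)\ge c^2$. Also,
\[
\big|\ip{w-h,q}-(v-u)\big|\le|\ip{w,q}-q(\D)|+|q(\D)-v|+|u-\ip{h,q}|\le\frac{3\eps}{16}.
\]
Using $\|q\|\le1$ and $|c|\ge\eps/2$, we obtain
\begin{equation}\label{eq:drop}
\|w-h\|^2-\|w-h-cq\|^2=2c\ip{w-h,q}-c^2\|q\|^2\ge|c|\Big(|c|-\frac{3\eps}{8}\Big)\ge\frac{\eps^2}{16}.
\end{equation}

\paragraph{Step 2. The remaining rounds form one of two smaller games.}
For each $c\in C_u$, imagine that the analyst is given the answer $p+c$, and that $\RC$ plays the remaining $t-1$ rounds from the state $(h+cq,B+|c|)$, with the same sample $S$ and its unused coins. Let $E_c$ be the event that this shorter game fails. We define $E_c$ for every $S$, whether or not $S$ would have produced $c$; we never condition on the actual correction.

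Given $u$, this game has a fixed starting state and a fixed admissible analyst. Moreover, $u$ is independent of $S$ and the unused coins. Therefore $\Pr[E_c\mid u]\le F(t-1,k)$ if $c=0$, and by~\eqref{eq:drop}, $\Pr[E_c\mid u]\le F(t-1,k-1)$ if $c\ne0$. Since $C_u$ has at most two elements and at most one of them is zero,
\[
\sum_{c\in C_u}\Pr[E_c\mid u]\le F(t-1,k)+F(t-1,k-1).
\]
If~\eqref{eq:good} holds and the actual game fails, then $E_c$ occurs for the actual correction $c\in C_u$. Averaging over $u$ proves~\eqref{eq:rec}.

\paragraph{Step 3. Solving the recurrence.}
We claim that $F(t,k)\le\beta\big((t+1)^k-1\big)$. This holds if $t=0$ or $k=0$. Otherwise, \eqref{eq:rec} and induction on $t$ give
\[
F(t,k)\le\beta\big(t^k+t^{k-1}-1\big)\le\beta\big((t+1)^k-1\big).
\]
The mechanism starts at $h=1$, where $\|w-1\|^2=\|w\|^2-1<\rho^2$. With $K=\lceil16\rho^2/\eps^2\rceil$, its failure probability is thus at most
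\[
F(T,K)\le4(T+1)^Ke^{-M\eps^2/512}\le\delta.
\]
Averaging over the analyst's coins proves Theorem~\ref{thm:main}.\qed

\section{Discussion and Limitations}\label{sec:discussion}
The logarithmic sample bound rests on two properties of a single round: it has few likely outcomes, and all but one of them lower a bounded potential. Our argument does not narrow the gap between the $\eps^{-4}$ upper bound and the $\eps^{-2}$ lower bound in~\cite{Huh26}, and we have not optimized the running time. That paper also proves a separate guarantee against predicate singling out, which holds for arbitrary $\D$ and relies on the update cap. We make no privacy claim for $\RC$.

\appendix
\section{Sample Complexity of the Original Mechanism}\label{app:original}
In this appendix, we apply the argument of \S\ref{sec:analysis} to the mechanism $\OGD$ of~\cite{Huh26}. We multiply its sketch by $\rho$ and regard it as a function $h$ on $\I$. The mechanism starts with $h=0$ and an update counter $j=0$. On a query $q$, it computes the average $u$ of $hq$ over $\lceil128\rho^2\eps^{-2}T^2\ln(4T^2/\delta)\rceil$ fresh draws from $\D_g$, and then proceeds as follows.
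\begin{itemize}
\item If $|q(S)-u|>\eps/2$ and $j\le128\rho^2/\eps^2$, it adds $(\eps/16)\,\sign(q(S)-u)\,q$ to $h$ and increments $j$. It answers with the multiple of $\eps/2$ nearest to $q(S)$, clipped to $[-1,1]$.
\item Otherwise, it answers $\clip(u)$.
\end{itemize}

\begin{theorem}[Huh~\cite{Huh26}]\label{thm:original}
There is a universal constant $C$ such that $\OGD$ is $(\eps,\delta)$-accurate against every analyst satisfying the $\rho$-surrogate condition, whenever $M\ge C\big(\rho^2\eps^{-4}\log(T/\eps)+\eps^{-2}\log(1/\delta)\big)$.
\end{theorem}
\begin{proof}
Fix the analyst's coins, $\D$, and $w$ as in \S\ref{sec:analysis}. Since $|h|\le T$, Hoeffding's inequality shows that $|u-\ip{h,q}|>\eps/8$ has probability at most $\delta/(2T)$ in each round. For the analysis, replace $u$ by $\ip{h,q}$ whenever this happens. This changes the execution with probability at most $\delta/2$, and $u$ remains a function of $h$, $q$, and fresh coins.

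Define $F(t,k)$ as before for the modified mechanism, now over the states $(h,j)$ with $\|w-h\|^2<k\eps^2/64$ and $j+k\le128\rho^2/\eps^2$, and with value $0$ if there are none. Consider the first round from such a state, where the test on $j$ always passes. Except with probability $\beta$, the value $v=q(S)$ lies in $J$, and then the answer is within $\eps/2$ of $v$ and hence within $\eps$ of $q(\D)$.

Fix $u$ and let $v$ range over $J$. At most one outcome (an answer and a new state) involves no update. At most two involve an update, because $J$ has length at most $\eps/8$ and so allows one sign and at most two rounded answers. An update adds $cq$ to $h$, where $|c|=\eps/16$ and $c(v-u)>|c|\eps/2$. The triangle inequality in Step~1 now gives $|\ip{w-h,q}-(v-u)|\le\eps/4$. So the update lowers $\|w-h\|^2$ by
\[
2c\ip{w-h,q}-c^2\|q\|^2\ge2\cdot\frac{\eps}{16}\cdot\frac{\eps}{4}-\frac{\eps^2}{256}\ge\frac{\eps^2}{64},
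\]
and the new state $(h+cq,j+1)$ qualifies for $k-1$. The union bound of Step~2 over these outcomes gives
\[
F(t,k)\le\beta+F(t-1,k)+2F(t-1,k-1).
\]
Since $(2t-1)^k+2(2t-1)^{k-1}\le(2t+1)^k$, induction yields $F(t,k)\le\beta\big((2t+1)^k-1\big)$.

The initial state qualifies for $K=\lfloor64\rho^2/\eps^2\rfloor+1\le128\rho^2/\eps^2$. Hence $\OGD$ fails with probability at most $\delta/2+\beta(2T+1)^K$. This is at most $\delta$ once $M\ge512\eps^{-2}\big(K\ln(2T+1)+\ln(8/\delta)\big)$. The stated bound follows from $2T+1\le(T/\eps)^2$ and $8/\delta\le\delta^{-4}$.
\end{proof}

\end{document}
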